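# THE RESOLUTION LIMIT OF TWO-DIMENSIONAL HAAR COEFFICIENTS IN NONLINEAR AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ steps of a stationary autoregression $X_{i+1}=\tau(X_i)+\epsilon_i$ on the circle are known only through the $K\times K$ empirical Haar coefficients of consecutive pairs, $K=2^j$. The map $\tau$ has Hölder smoothness $s\ge2$ and a derivative bounded below by a positive constant. The error density is known, is bounded away from zero and has Besov smoothness $\beta>1$. We prove that the minimax $L_2$ error is at least of order $M^{-s}$, where
$$M=\min\Big\{n^{1/(2s+1)},\ \max\big\{K,\ (nK^3)^{1/(2s+2\beta+2)}\big\},\ K^2\Big\}.$$
We construct error densities, arbitrarily close to a wrapped Gaussian, for which this order is attained for all $n$ and $K$. For these densities a polynomial sample size reduces the usual bias $K^{-s}$ to $K^{-2s}$, and no sample size reduces it further. For Gaussian errors themselves, no polynomial sample size improves on $K^{-s}$.

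**Keywords:** two-dimensional wavelet, nonlinear autoregression, minimax lower bound, Ulam matrix, Besov space.

## 1. Introduction

Consider the nonlinear autoregressive model $X_{i+1}=\tau(X_i)+\epsilon_i$ with iid errors. Doosti, Islam, Chaubey and Góra [2] estimate $\tau$ from the two-dimensional empirical scaling coefficients of the pairs $(X_i,X_{i+1})$ at one level $j$. With $K=2^j$, they give a bias of order $K^{-m}+K/n$, where $m$ is a smoothness index, and a variance of order $K/n$. Their estimator uses only two linear combinations of each row of a $K\times K$ array. We ask how much better one can do with the same array. We treat the Haar scaling function, for which the array is the table of transition counts between $K$ cells.

Minimax wavelet estimation from the unquantized series was studied by Hoffmann [3]. For quantized series, Rásonyi [7] proved consistency of maximum likelihood in a parametric autoregression, and McGoff and Nobel [5] studied identification of dynamical systems. Meister [6] obtained optimal rates for density estimation from grouped data. Zhu and Lafferty [12] found minimax risks when the estimate must be stored in a given number of bits. We know of no earlier rate for an autoregression function that passes the limit $K^{-s}$ suggested by the cell width.

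We work on the circle, with increasing maps of smoothness $s\ge2$ and a known positive error density of smoothness $\beta>1$. The answer is governed by the number $M$ of the abstract, which equals
$$M=\begin{cases}
n^{1/(2s+1)}, & n\le K^{2s+1},\\
K, & K^{2s+1}\le n\le K^{2s+2\beta-1},\\
(nK^3)^{1/(2s+2\beta+2)}, & K^{2s+2\beta-1}\le n\le K^{4s+4\beta+1},\\
K^2, & n\ge K^{4s+4\beta+1}.
\end{cases}\tag{1.1}$$
The lower bound $M^{-s}$ holds for every such error density. We construct densities for which it is attained in all four ranges, with no logarithmic loss. In the first three ranges, the lower bound holds even if the whole sequence of cell labels is available.

The construction uses aliasing: high frequencies of the error density carry detail from inside one cell into the columns of the table. Filtering before coarse sampling is a known device in compressive sensing (Tropp et al. [8]). Here a single probability density must serve all levels, and the table depends nonlinearly on $\tau$ and on an unknown stationary density. Our estimators are of minimum distance type, and we make no claim about their computational cost.

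Section 2 fixes the notation. The lower bound is proved in Section 3, and the densities and estimators attaining it are given in Section 4. Section 5 treats the derivative of $\tau$. In Section 6 we compare Gaussian and nearly Gaussian perturbations of chaotic maps.

## 2. Preliminaries

### 2.1. The model and the Haar coefficients

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$. Differences of points of $\mathbb T$ are measured by the distance to the nearest integer. The norm $\|\cdot\|$ is that of $L_2$, over one period for a periodic function and over $\mathbb R$ otherwise. In the Hölder space $C^s$, the derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$.

Fix $s\ge2$ and $0<\lambda<2<L$. Let $\mathcal T$ be the class of maps of $\mathbb T$ whose lifts to $\mathbb R$, also written $\tau$, satisfy
$$\tau'\ge\lambda,\qquad \|\tau'\|_{C^{s-1}}\le L .$$
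The chain $X_{i+1}=\tau(X_i)+\epsilon_i \pmod 1$ is stationary, with marginal density $f$. The errors have a known density $\rho=\sum_m\rho_me(m\,\cdot)$ on $\mathbb T$. For some $B>1$ and $\beta>1$, we assume
$$B^{-1}\le\rho\le B,\tag{2.1}$$
$$\sum_{|m|\ge H}|\rho_m|^2\le B^2H^{-2\beta}\qquad(H\ge1).\tag{2.2}$$
Condition (2.2) defines a ball of the Besov space $B^\beta_{2,\infty}$. It implies $\rho'\in L_2$ and $\sum|\rho_m|<\infty$.

Let $K=2^j$, $j\ge1$, and $I_a=[a/K,(a+1)/K)$. Put $Z_i=a$ if $X_i\in I_a$, and
$$N_{ab}=\#\{0\le i<n: Z_i=a,\ Z_{i+1}=b\},\qquad 0\le a,b<K.$$
For the Haar scaling function, the coefficients of [2] are $\hat\alpha_{j,(a,b)}=KN_{ab}/n$. Write $P(\tau)=\mathbb E_\tau N/n$ and
$$R(n,K)=\inf_{\hat\tau}\sup_{\tau\in\mathcal T}\mathbb E_\tau\|\hat\tau-\tau\|^2,$$
where $\hat\tau$ ranges over all functions of $N$. Positive constants $c,C$ may depend on $s,\lambda,L,\beta,B$ and, from Section 4 on, on $\rho$. They never depend on $n$, $K$ or $\tau$.

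### 2.2. Auxiliary inequalities

**Lemma 2.1** *(i) A stationary chain on $\mathbb T$ with transition density in $[B^{-1},B]$ has marginal density in $[B^{-1},B]$. For every complex $g\in L_2(\mathbb T^2)$,*
$$\operatorname{Var}\sum_{i=0}^{n-1}g(X_i,X_{i+1})\le Cn\iint|g|^2 .$$
*(ii) Under (2.1) and (2.2), $\|f\|_{C^s}\le C$ for all $\tau\in\mathcal T$.*

**Proof.** The bounds on $f$ follow from stationarity. By Doeblin's argument, the $t$-step transition density differs from $f$ by at most $2B(1-B^{-1})^{t-1}$, uniformly. Hence the covariance at lag $t$ is at most $C(1-B^{-1})^t\iint|g|^2$, which gives (i).

Let $d$ be the degree of $\tau$ and $G$ the inverse of its lift. Then
$$f(y)=\int_0^d\rho(y-z)f(G(z))G'(z)\,dz.\tag{2.3}$$
Convolution with $\rho$ gains one derivative, since $\rho'\in L_1$. Thus a bound for $f$ in $C^r$ gives one in $C^{\min(r+1,s)}$. Starting from $f\le B$, we obtain (ii). ■

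A function $w$ with period in $[1,L]$ and $\|w\|_{C^s}\le C$ satisfies the analogue of (2.2) with exponent $s$. Splitting its Fourier series at frequency $H$ gives
$$\|w'\|\le C\big(H\|w\|+H^{1-s}\big)\qquad(H>0).\tag{2.4}$$
If $w$ is absolutely continuous on an interval $I$ containing $x$, then
$$|w(x)|^2\le|I|^{-1}\int_I|w|^2+2\int_I|ww'|.\tag{2.5}$$
Finally, a ball of radius $t$ in $\mathbb R^r$ has volume at most $(2\pi et^2/r)^{r/2}$.

## 3. Lower bounds for two-dimensional wavelet estimators

**Theorem 3.2** *Under (2.1) and (2.2), for all $n\ge1$ and $K=2^j\ge2$,*
$$R(n,K)\ge cM^{-2s}.$$
*If $n\le K^{4s+4\beta+1}$, the same bound holds for estimators based on the whole sequence $Z_0,\dots,Z_n$. The bound $R(n,K)\ge cK^{-4s}$ requires only (2.1).*

The theorem follows from two lemmas. We first construct the test maps.

Let $k=\lfloor\beta\rfloor+1$, let $\psi_0\ne0$ be a $C^\infty$ function supported in $(0,1)$, and let $t(i)$ be the sum of the binary digits of $i$. Put
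$$\psi(z)=\sum_{0\le i<4^k}(-1)^{t(i)}\psi_0(4^kz-i).$$
The polynomial $\sum_{i<4^k}(-1)^{t(i)}x^i=\prod_{0\le r<2k}(1-x^{2^r})$ has a zero of order $2k$ at $1$. So the signs annihilate polynomials of degree less than $2k$. This is Prouhet's identity (see [1]), and it gives
$$\int\psi(z)^rQ(z)\,dz=0\qquad(r\text{ odd},\ \deg Q<2k).\tag{3.1}$$

For an integer $H\ge1$, $h=1/H$ and $\omega\in[-1,1]^H$, define
$$u_\omega(z)=\delta h^s\sum_{l=0}^{H-1}\omega_l\psi(Hz-l)\quad(0\le z\le1),\qquad u_\omega(z+1)=-u_\omega(z).$$
Let $\tau_\omega$ be the inverse of $G_\omega(z)=z/2+u_\omega(z)$. Since $\|u_\omega\|_{C^s}\le C\delta$, this is a map of degree two in $\mathcal T$ for small $\delta$. Since $G_\omega'(z)+G_\omega'(z+1)=1$, it preserves Lebesgue measure, and so $f=1$.

On $J_l=[lh/2,(l+1)h/2)$ and on $J_l+1/2$, the map $\tau_\omega$ depends only on $\omega_l$. Also, $|\tau_\omega(x)-\tau_{\omega'}(x)|$ is comparable to $|u_\omega(z)-u_{\omega'}(z)|$ at $z=\tau_\omega(x)$. Therefore
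$$\int_{J_l}|\tau_\omega-\tau_{\omega'}|^2\asymp\delta^2h^{2s+1}(\omega_l-\omega_l')^2,\tag{3.2}$$
and likewise on $J_l+1/2$.

**Lemma 3.3** *Let $V_l$ be the largest total variation distance between the laws of $(Z_0,\dots,Z_n)$ under $\tau_\omega$ and $\tau_{\omega'}$, where $\omega,\omega'\in\{-1,1\}^H$ differ only in coordinate $l$. With $C$ independent of $\delta$ and $H$:*

*(i) $V_l^2\le C\delta^2nh^{2s+1}$;*

*(ii) if $K$ divides $H$, then $h\sum_lV_l^2\le C\delta^2nK^3h^{2s+2\beta+2}$.*

**Proof.** Let $p^0,p^1$ be the transition densities of $\tau_\omega,\tau_{\omega'}$, and put $q=p^1-p^0$. For $0\le t\le1$, the kernel $p=p^0+tq$ is doubly stochastic and lies in $[B^{-1},B]$. Take its two-sided stationary chain and put
$$\xi_i=(q/p)(X_i,X_{i+1}),\qquad S=\sum_{i=0}^{n-1}\xi_i .$$
For an event $A$ determined by $Z_0,\dots,Z_n$, we have $\frac d{dt}\mathbb P(A)=\mathbb E1_AS$. Hence, with $Z$ the whole label sequence,
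$$V_l^2\le\sup_t\mathbb E\big[\mathbb E(S\mid Z)^2\big].$$
The $\xi_i$ are martingale differences, so $\mathbb ES^2\le Bn\iint q^2\le Bn\|\rho'\|^2\|\tau_\omega-\tau_{\omega'}\|^2$. This proves (i).

For (ii), split $S$ according to $i$ modulo 3. For one residue class, condition on $Z$ and also on all $X_{i-1}$ with $i$ in that class. By the Markov property, the conditional expectation of $\xi_i$ is
$$T_i=\mathbb E(\xi_i\mid X_{i-1},Z_i,Z_{i+1},X_{i+2}).$$
The $T_i$ of one class are orthogonal, because $\mathbb E(T_i\mid X_{i-1},X_{i-2},\dots)=0$. The density of $(X_0,Z_1,Z_2,X_3)$ is at least $B^{-3}K^{-2}$. Consequently
$$\mathbb E\big[\mathbb E(S\mid Z)^2\big]\le3n\,\mathbb ET_1^2\le CnK^2\sum_{a,b}\iint U_{ab}^2\,dx_0\,dx_3,\tag{3.3}$$
where
$$U_{ab}=\int_{I_a}\int_{I_b}p(x_0,x)q(x,y)p(y,x_3)\,dy\,dx .$$
Since $K$ divides $H$, only two values of $a$ contribute: those of the cells containing $J_l$ and $J_l+1/2$.

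We next approximate $\rho$ locally. Let $Q_y$ be its orthogonal projection on the polynomials of degree less than $k$ in $L_2[y-h,y+h]$, and put
$$\varepsilon(y)^2=h^{-1}\int_{y-h}^{y+h}|\rho-Q_y|^2 .$$
On this interval $|Q_y|\le C$. Let $\bar\rho$ be the part of the Fourier series of $\rho$ with $|m|<H$. Comparison with a Taylor polynomial of $\bar\rho$ gives $\varepsilon(y)^2\le Ch^{-1}\int_{y-h}^{y+h}\chi$, where $\chi=(\rho-\bar\rho)^2+h^{2k}(\bar\rho^{(k)})^2$. By (2.2) and $k>\beta$, $\int\chi\le Ch^{2\beta}$. Thus
$$\int\varepsilon^2\le Ch^{2\beta},\qquad h\sum_{l=0}^{H-1}\varepsilon(y-lh)^2\le Ch^{2\beta}\quad\text{for every }y.\tag{3.4}$$

For $z_0\in\{lh,lh+1\}$ and $u=u_\omega$, define
$$\Theta(y,y_0)=\int_{z_0}^{z_0+h}\rho(y-z)\int_{z/2-u(z)}^{z/2+u(z)}\rho(x-y_0)\,dx\,dz .$$
Replace the two factors $\rho$ by $Q_{y-z_0}$ and $Q_{z_0/2-y_0}$. The outer integrand becomes a polynomial in $z$ and $u(z)$, odd in $u$ and of degree less than $2k$ in $z$. Its integral vanishes by (3.1). The horizontal and vertical sections of the domain of integration have length at most $C\delta h^s$. Bounding the two replacement errors therefore gives
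$$|\Theta(y,y_0)|\le C\delta h^{s+1}\big(\varepsilon(y-lh)+\varepsilon(z_0/2-y_0)\big).\tag{3.5}$$

Put $\Phi(z)=\int_{I_b}\rho(y-z)p(y,x_3)\,dy$. Then $\Phi'(z)=\int\rho(y-z)\,\nu_b(dy)$, where $\nu_b$ is the distributional derivative of $1_{I_b}\,p(\cdot,x_3)$. Fubini's theorem on the region between the two graphs gives
$$\int_{z_0/2}^{(z_0+h)/2}\rho(x-y_0)\big[\Phi(\tau_{\omega'}(x))-\Phi(\tau_\omega(x))\big]dx=\int\Theta(y,y_0)\,\nu_b(dy).$$
The corresponding $U_{ab}$ is a convex combination of this expression at $y_0=\tau_\omega(x_0)$ and at $y_0=\tau_{\omega'}(x_0)$. Both points are uniformly distributed when $x_0$ is.

The measure $\nu_b$ has atoms of size at most $B$ at the ends of $I_b$, and density $\partial_yp(y,x_3)$ inside. Moreover $\int|\partial_yp(y,x_3)|^2dx_3\le C$. By Jensen's inequality, the Cauchy–Schwarz inequality, (3.4) and (3.5),
$$\begin{aligned}\sum_{a,b}\iint U_{ab}^2&\le C\sum_{z_0}\int\Big(\sum_b\Theta(b/K,y_0)^2+\int\Theta(y,y_0)^2dy\Big)dy_0\\&\le C\delta^2h^{2s+2}\Big(Kh^{2\beta}+\sum_b\varepsilon(b/K-lh)^2\Big).\end{aligned}$$
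This bound does not depend on $t$ or $\omega$. Insert it in (3.3) and average over $l$, using (3.4). ■

For the last range in (1.1), counting all possible tables would lose a power of $\log n$. Matching expected tables is not enough either, since the fluctuations of $N$ also depend on $\tau$. The next lemma controls these fluctuations uniformly in $n$.

**Lemma 3.4** *Assume (2.1). For each matrix $P$ there is a set $\mathcal Q$ of tables such that, whenever $P(\tau)=P$,*
$$\mathbb P_\tau(N\in\mathcal Q)\ge\tfrac34,\qquad|\mathcal Q|\max_Q\mathbb P_\tau(N=Q)\le e^{CK^2}.$$
*Here $C$ depends only on $B$.*

**Proof.** If $n<4K^2$, take all tables; there are at most $2^{5K^2}$. Let $n\ge4K^2$ and $r=K^2-K$.

By Lemma 2.1, $\mathbb E\sum(N_{ab}-nP_{ab})^2\le C_1n$. Let $\mathcal Q$ consist of the possible tables for which this sum is at most $4C_1n$. Its probability is at least $3/4$. For every $a$,
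$$\sum_b(N_{ab}-N_{ba})=1\{Z_0=a\}-1\{Z_n=a\},$$
and the entries add up to $n$. Hence $N$ is determined by $Z_0$, $Z_n$ and the $r$ entries with $b\ne0$. Placing unit cubes around lattice points and comparing volumes gives
$$|\mathcal Q|\le K^2(Cn/K^2)^{r/2}.\tag{3.6}$$

For $\theta\in\mathbb T^{K\times K}$, put
$$g(a,a')=K^{-2}\sum_{b,b'}|\theta_{ab}+\theta_{ba'}-\theta_{ab'}-\theta_{b'a'}|^2,\qquad\bar g=K^{-2}\sum_{a,a'}g(a,a').$$
Given the chain at even times, its values at odd times are independent, with densities at least $B^{-4}$. So if $Z_{2i}=a$ and $Z_{2i+2}=a'$, the conditional mean of $e(\theta_{aZ_{2i+1}}+\theta_{Z_{2i+1}a'})$ has modulus at most $1-cg(a,a')$.

Given the chain up to time $4i-2$, each value of $(Z_{4i},Z_{4i+2})$ has probability at least $(BK)^{-2}$. Hence
$$\Big|\mathbb E\,e\Big(\sum\theta_{ab}N_{ab}\Big)\Big|\le\mathbb E\prod_{0\le i<\lfloor n/4\rfloor}\big(1-cg(Z_{4i},Z_{4i+2})\big)\le e^{-cn\bar g}.$$

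For fixed $a',b'$, consider the homomorphism
$$\theta\mapsto(\theta_{ab}+\theta_{ba'}-\theta_{ab'}-\theta_{b'a'})_{0\le a<K,\ b\ne b'}\in\mathbb T^r .$$
The kernel of the corresponding real linear map consists of the arrays $\theta_{ab}=\alpha_a-\alpha_b+\text{const}$, and has dimension $K$. So the homomorphism is onto and carries Haar measure to Haar measure. Fourier inversion, and Jensen's inequality for the average over $a',b'$, now give
$$\mathbb P_\tau(N=Q)\le\int e^{-cn\bar g}d\theta\le\Big(\int_{-1/2}^{1/2}e^{-cnt^2/K^2}dt\Big)^r\le(CK^2/n)^{r/2}.$$
The powers of $n$ cancel against (3.6). ■

**Proof of Theorem 3.2.** Assouad's argument (see [9]) applies the two-point testing bound on each $J_l$ and adds the results. By (3.2), any estimator based on $Z_0,\dots,Z_n$ has maximal risk at least
$$c\delta^2h^{2s+1}\sum_l(1-V_l).$$
Take first $H=\lceil n^{1/(2s+1)}\rceil$. Take next the least multiple $H$ of $K$ with $H\ge(nK^3)^{1/(2s+2\beta+2)}$. In both cases Lemma 3.3 gives $h\sum V_l\le1/2$ for a small fixed $\delta$, so the risk is at least $cH^{-2s}$. This covers the first three ranges.

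Now take $H=AK^2$, with a large integer $A$. Then $\tau_\omega(I_a)=[2a/K,2(a+1)/K)$, so
$$P_{ab}(\tau_\omega)=\int_{2a/K}^{2(a+1)/K}G_\omega'(z)\int_{I_b}\rho(y-z)\,dy\,dz$$
is affine in $\omega$. The matrix $P(\tau_\omega)$ is therefore constant on the section of $[-1,1]^H$ by a linear subspace of dimension $r\ge H-K^2\ge H/2$.

Vaaler's theorem [11] states that any such section has $r$-dimensional volume at least $2^r$. A ball of radius $\sqrt r/5$ in the subspace has volume at most 1. So a maximal $\sqrt r/5$-separated subset $\Omega$ of the section has at least $2^r$ elements. By (3.2), the maps $\tau_\omega$, $\omega\in\Omega$, are $ch^s$-separated.

Given an estimator based on $N$, let $\hat\omega(N)$ index the nearest of these maps. By Lemma 3.4,
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\mathbb P_\omega(\hat\omega=\omega)\le\frac14+\frac1{|\Omega|}\sum_{Q\in\mathcal Q}\mathbb P_{\hat\omega(Q)}(N=Q)\le\frac14+e^{CK^2}2^{-AK^2/2}.$$
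For a large fixed $A$ this is at most $1/2$. Thus $R(n,K)\ge cK^{-4s}$. This part works with any fixed $k$ and does not use (2.2). ■

## 4. Wavelet autoregressive estimators attaining the bound

Let $\rho^\circ$ be a positive $C^\infty$ density on $\mathbb T$ whose first Fourier coefficient is nonzero, for example a wrapped Gaussian. Define
$$\rho(x)=\rho^\circ(x)+2\kappa\sum_{l\ge1}m_l^{-\beta-1/4}\cos(2\pi m_lx),\qquad m_l=2l^2+2l+1,\tag{4.1}$$
where $\kappa>0$ is any number small enough that $\rho>0$. The series converges uniformly, and $\sum_{m_l\ge H}m_l^{-2\beta-1/2}\le CH^{-2\beta}$. So (2.1) and (2.2) hold. The density depends on neither $n$ nor $K$.

**Theorem 4.5** *Let $\rho$ be given by (4.1), with $\beta>1$. For all $n\ge1$ and $K=2^j\ge2$ there is an estimator $\hat\tau=\hat\tau(N)\in\mathcal T$ with*
$$\sup_{\tau\in\mathcal T}\mathbb E_\tau\|\hat\tau-\tau\|^2\le CM^{-2s}.$$
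*Hence $R(n,K)\asymp M^{-2s}$.*

We use two seminorms on tables, one for scales above the cell width and one for scales below it. Throughout, $\tau,\tilde\tau\in\mathcal T$, and a tilde marks quantities belonging to $\tilde\tau$. In particular, $P=P(\tau)$ and $\tilde P=P(\tilde\tau)$.

### 4.1. Scales above the cell width

For a power of two $H\le K$, put
$$|Q|_H^2=H\sum_I\bigg(\Big|\sum_{a:I_a\subset I}\sum_bQ_{ab}\Big|^2+\Big|\sum_{a:I_a\subset I}\sum_be(-b/K)Q_{ab}\Big|^2\bigg),$$
where $I$ runs over the dyadic intervals of length $1/H$. By Lemma 2.1,
$$\mathbb E|N/n-P|_H^2\le CH/n.\tag{4.2}$$

**Lemma 4.6** *Assume (2.1), (2.2) and $\rho_1\ne0$. For all sufficiently large $K$,*
$$\|\tau-\tilde\tau\|\le C\big(|P-\tilde P|_H+H^{-s}\big).$$

**Proof.** Expanding $\rho$ gives
$$\sum_be(-b/K)\int_{I_b}\rho(y-z)\,dy=\gamma\,\big(e(-z)+r(z)\big),$$
where
$$\gamma=\frac{K\rho_1(e(1/K)-1)}{2\pi i},\qquad r(z)=\sum_{m\equiv1\ (K),\ m\ne1}\frac{\rho_m}{m\rho_1}e(-mz).$$
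Here $|\gamma|\ge c$, and $\|r\|_\infty+\|r'\|_\infty\to0$ as $K\to\infty$.

Let $\Pi$ denote averaging over the intervals $I$, and let $\|w\|_{C^s}\le C$. Poincaré's inequality gives $\|w-\Pi w\|\le\|w'\|/H$. Applying (2.4) at a small multiple of $H$, we get
$$\|w\|\le2\|\Pi w\|+CH^{-s}.$$
By Lemma 2.1, this applies to $w_0=f-\tilde f$ and $w_1=fe(-\tau)-\tilde fe(-\tilde\tau)$. From the definition of the seminorm,
$$\|\Pi w_0\|\le|P-\tilde P|_H,\qquad\|\Pi w_1\|\le C|P-\tilde P|_H+\|r\|_\infty\|w_0\|+B\|r'\|_\infty\|\tau-\tilde\tau\|.$$
Finally, $\|\tau-\tilde\tau\|\le C(\|w_0\|+\|w_1\|)$, since $f\ge1/B$. For large $K$ the term containing $r'$ is absorbed on the left. ■

The distance from $\tau(x)$ to $\tilde\tau(x)$ is $2L$-Lipschitz in $x$, so its maximum is at most $C\|\tau-\tilde\tau\|^{2/3}$. Hence there is $C_0$ such that, for large $K$ and suitable lifts,
$$|P-\tilde P|_K\le2K^{-3/2}\quad\Longrightarrow\quad\sup|\tau-\tilde\tau|\le C_0/K.\tag{4.3}$$

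### 4.2. Scales below the cell width

From now until the end of this section, $\rho$ is given by (4.1). The next lemma is a form of the fact behind quadratic hashing in tables of size $2^j$ (Hopgood and Davenport [4]).

**Lemma 4.7** *Let $K=2^j\ge8$. For each integer $q\ge0$, the numbers $m_l$ with $qK/4\le l<(q+1)K/4$ are distinct modulo $K$. No $m_l$ is congruent to any $-m_{l'}$ modulo $K$.*

**Proof.** We have $m_l-m_{l'}=2(l-l')(l+l'+1)$, and one of the last two factors is odd. So $K$ divides the difference only if $K/2$ divides $l-l'$ or $l+l'+1$. Neither is possible for distinct indices in one block. The second claim follows from $m_l\equiv1\pmod4$. ■

Let $\eta\in(0,1/2)$ be a small constant and put $\Lambda=\eta K$. Let $H$ be an integer multiple of $\Lambda$ with
$$K/\eta\le H\le(\Lambda/48)^2.\tag{4.4}$$
For $1\le k\le H/\Lambda$, let $\Gamma_k$ be the set of $m_l\in[(k-1)\Lambda,k\Lambda)$ at distance at least $\Lambda/4$ from $K\mathbb Z$.

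Each window contains an interval of length $\Lambda/4$ at that distance from $K\mathbb Z$. The gaps of the sequence $0,m_1,m_2,\dots$ that start below $H$ are at most $6\sqrt H$. Therefore
$$|\Gamma_k|\ge\frac{\Lambda}{24\sqrt H}-1\ge\frac{\Lambda}{48\sqrt H}\ge1.\tag{4.5}$$
All elements of $\bigcup\Gamma_k$ have index $l<K/4$, so they are distinct modulo $K$.

Define
$$A_{ak}(Q,z)=\frac1{|\Gamma_k|}\sum_{m\in\Gamma_k}\frac{m^{\beta+1/4}e(mz)}{\kappa K}\sum_bQ_{ab}\,e(-mb/K),$$
$$[Q]_{\tilde\tau}^2=\Lambda\sum_{a,k}|A_{ak}(Q,z_a)|^2,\qquad z_a=\lfloor K\tilde\tau(a/K)\rfloor/K .$$
Lemma 2.1, orthogonality of the characters modulo $K$, and (4.5) give, for each fixed $z$,
$$\mathbb E|A_{ak}(N/n-P,z)|^2\le\frac{CH^{2\beta+1/2}}{nK^3|\Gamma_k|}\le\frac{CH^{2\beta+1}}{\eta nK^4}.\tag{4.6}$$

**Lemma 4.8** *There are $\eta$, $K_0$ and $C$ with the following property. If $K\ge K_0$, $H$ is as in (4.4) and $\sup|\tau-\tilde\tau|\le C_0/K$, then*
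$$\|\tau-\tilde\tau\|\le C\big(|P-\tilde P|_K+[P-\tilde P]_{\tilde\tau}+H^{-s}\big).$$

**Proof.** Until the last paragraph, the constants $C$ do not depend on $\eta$. We use lifts, and put $v=\tau-\tilde\tau$. The maps have a common degree $d$. For $a\in\mathbb Z$ and $z\in\mathbb R$, define
$$W(z)=\int_0^{\tau^{-1}(z)}f,\qquad W_a(z)=\int_{I_a}f\,1\{\tau<z\},\qquad g_a(z)=W_a(z+1/K)-W_a(z).$$
Set
$$w=W-\tilde W,\qquad D_a=g_a-\tilde g_a,\qquad\Delta^2=\sum_{a=0}^{K-1}\|D_a\|^2.$$
The function $w$ has period $d$ and bounded $C^s$ norm. There is an interval $S_a$ of length $C/K$ containing $z_a$, $\tau(I_a)$, $\tilde\tau(I_a)$ and the support of $D_a$. These intervals have bounded overlap, since $\tau'\ge\lambda$.

*Step 1: from $\Delta$ to the map.* The function $W_a-\tilde W_a$ vanishes to the left of $S_a$ and equals $\int_{I_a}(f-\tilde f)$ to the right. On $S_a$ it equals $\sum_{i\ge1}D_a(\cdot-i/K)$, with a bounded number of nonzero terms. On $[\tau(0),\tau(1)]$ we have
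$$w=\sum_{a=-K}^{2K-1}(W_a-\tilde W_a).$$
Since $\sum_{a=0}^{K-1}|\int_{I_a}(f-\tilde f)|\le|P-\tilde P|_K$, it follows that
$$\|w\|\le C\big(\Delta+|P-\tilde P|_K\big).\tag{4.7}$$
By (2.3), $f(y)-\tilde f(y)=\int_0^d\rho'(y-z)w(z)\,dz$, so $\|f-\tilde f\|_\infty\le C\|w\|$. Moreover,
$$\tilde W(\tau(x))-\tilde W(\tilde\tau(x))=\int_0^x(f-\tilde f)-w(\tau(x)),$$
and $\tilde W'\ge c$. Therefore
$$\|v\|\le C\|w\|.\tag{4.8}$$
If $\|w\|\le(\eta H)^{-s}$, the conclusion follows. We assume the contrary. Then (2.4) gives
$$\|v'\|+\|w'\|\le C\eta H\|w\|.\tag{4.9}$$

*Step 2: frequencies above $H$.* Write $\mathcal FD(\xi)=\int_{\mathbb R}D(z)e(-\xi z)\,dz$. We have $|\mathcal FD_a(\xi)|\le|\mathcal F\mu_a(\xi)|/|\xi|$, where
$$\mu_a=(W_a-\tilde W_a)'=w'1_{\tau(I_a)}+\tilde W'\big(1_{\tau(I_a)}-1_{\tilde\tau(I_a)}\big).$$
The second term has $L_1$ norm at most $C(|v(a/K)|+|v((a+1)/K)|)$. Use Plancherel's theorem for the first term and this bound for the second. By (2.5), (4.8), (4.9) and $K/H\le\eta$,
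$$\sum_a\int_{|\xi|>H}|\mathcal FD_a|^2\le\frac{C\|w'\|^2}{H^2}+\frac CH\big(K\|v\|^2+\|v\|\|v'\|\big)\le C\eta\|w\|^2.\tag{4.10}$$

*Step 3: aliasing.* Put $E_a(\xi)=e(\xi z_a)\mathcal FD_a(\xi)$. Since $D_a$ is supported within $C/K$ of $z_a$,
$$\|E_a\|=\|D_a\|,\qquad\|E_a'\|\le CK^{-1}\|D_a\|.\tag{4.11}$$
The points $m_l$ with $l\ge K/4$ are at least $K$ apart. So (2.5) gives
$$\sum_{l\ge K/4}|E_a(m_l)|^2\le CK^{-1}\|D_a\|^2.\tag{4.12}$$

By the definition of $g_a$, $P_{ab}=\int_{\mathbb R}g_a(z)\rho(b/K-z)\,dz$. Hence
$$\frac1K\sum_b(P-\tilde P)_{ab}\,e(-mb/K)=\sum_{m'\equiv m\ (K)}\rho_{m'}\,\mathcal FD_a(m').$$
Let $m\in\Gamma_k$, and multiply by $m^{\beta+1/4}e(mz_a)/\kappa$. By Lemma 4.7, the result is $E_a(m)+r_a^\circ(m)+r_a(m)$. Here $r_a^\circ$ comes from $\rho^\circ$, and $r_a$ comes from the $m_l\equiv m$ with $l\ge K/4$.

Every $m'\equiv m$ has $|m'|\ge\Lambda/4$. The Fourier coefficients of $\rho^\circ$ decay faster than any power, $H\le K^2$, and $|\mathcal FD_a|\le C\|D_a\|$. So for $K\ge K_0(\eta)$,
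$$\Lambda\sum_k\sum_{m\in\Gamma_k}|r_a^\circ(m)|^2\le\eta\|D_a\|^2.$$

Each block in Lemma 4.7 contains at most one $l$ with $m_l\equiv m$, and in block $q\ge1$ we have $m_l\ge q^2K^2/8$. By the Cauchy–Schwarz inequality,
$$|r_a(m)|^2\le C\Big(\frac H{K^2}\Big)^{2\beta+1/2}\sum_{l\ge K/4,\ m_l\equiv m}|E_a(m_l)|^2.$$
Different $m$ have different residues. Thus (4.12) yields
$$\Lambda\sum_k\sum_{m\in\Gamma_k}|r_a(m)|^2\le C\eta\|D_a\|^2.$$

*Step 4: frequencies below $H$.* Let $\bar E_{ak}$ be the average of $E_a$ over $\Gamma_k$. On the $k$th window, $|E_a-\bar E_{ak}|^2$ is at most $\Lambda$ times the integral of $|E_a'|^2$ over that window. By (4.11) and Step 3,
$$\int_0^H|E_a|^2\le2\Lambda\sum_k|\bar E_{ak}|^2+2\Lambda^2\|E_a'\|^2\le C\Lambda\sum_k|A_{ak}(P-\tilde P,z_a)|^2+C\eta\|D_a\|^2.$$
Negative frequencies contribute equally, since $D_a$ is real. Summing over $a$ and adding (4.10), we find
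$$\Delta^2\le C[P-\tilde P]_{\tilde\tau}^2+C\eta\big(\Delta^2+\|w\|^2\big).$$

Insert (4.7), and fix $\eta$ so small that the multiple of $\Delta^2$ on the right is absorbed. Then (4.7) and (4.8) give the result. ■

### 4.3. The estimator

**Proof of Theorem 4.5.** We may assume that $K$ is large, since otherwise $M\le K^2$ is bounded. All minimizations below are carried out to within $1/n$. No measurability question arises, because $N$ takes finitely many values.

Suppose that $M\le K$. Let $H$ be the largest power of two not exceeding $M$, and let $\hat\tau$ minimize $|N/n-P(\tilde\tau)|_H$ over $\mathcal T$. Lemma 4.6 and (4.2) bound the risk by
$$C(H/n+H^{-2s})\le CM^{-2s}.\tag{4.13}$$

Suppose that $K<M\le K^2$. Choose $H\asymp M$ as in (4.4), and put
$$\mathcal A=\{\tilde\tau\in\mathcal T:|N/n-P(\tilde\tau)|_K\le K^{-3/2}\}.$$
If $\mathcal A$ is empty, let $\hat\tau$ minimize $|N/n-P(\tilde\tau)|_K$ over $\mathcal T$. Otherwise let it minimize
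$$|N/n-P(\tilde\tau)|_K+[N/n-P(\tilde\tau)]_{\tilde\tau}$$
over $\mathcal A$. Write $Y=|N/n-P|_K$.

If $\tau\notin\mathcal A$, then $Y>K^{-3/2}\ge K^{-s}$, and in either case $|P-P(\hat\tau)|_K\le2Y+1/n$. Lemma 4.6 gives $\|\hat\tau-\tau\|\le C(Y+1/n)$.

If $\tau\in\mathcal A$, then (4.3) applies to every $\tilde\tau\in\mathcal A$. Its centre $z_a$ therefore belongs, modulo 1, to the nonrandom set $\mathcal Z_a$ of points of $K^{-1}\mathbb Z$ within $(C_0+1)/K$ of $\tau(a/K)$. So $[N/n-P]_{\tilde\tau}\le\Xi$ for all $\tilde\tau\in\mathcal A$, where
$$\Xi^2=\Lambda\sum_{a,k}\sum_{z\in\mathcal Z_a}|A_{ak}(N/n-P,z)|^2 .$$
The sets $\mathcal Z_a$ have bounded size, so (4.6) gives $\mathbb E\Xi^2\le CH^{2\beta+2}/(nK^3)$. Comparing the criterion at $\hat\tau$ and at $\tau$, we obtain
$$|P-P(\hat\tau)|_K+[P-P(\hat\tau)]_{\hat\tau}\le2Y+2\Xi+1/n ,$$
and Lemma 4.8 applies.

Combining the two events,
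$$\mathbb E\|\hat\tau-\tau\|^2\le C\Big(\frac Kn+\frac{H^{2\beta+2}}{nK^3}+H^{-2s}\Big).$$
Since $K<M$, $M^{2s+1}\le n$ and $M^{2s+2\beta+2}\le nK^3$, each term is at most $CM^{-2s}$. The matching lower bound is Theorem 3.2. ■

## 5. Estimation of the derivative

**Theorem 5.9** *Under (2.1) and (2.2), every estimator of $\tau'$ based on $N$ has maximal mean integrated squared error over $\mathcal T$ at least $cM^{-2(s-1)}$. For the density (4.1), the derivative of the estimator in Theorem 4.5 attains this order.*

**Proof.** The difference $\tau_\omega-\tau_{\omega'}$ vanishes at the ends of $J_l$. By Poincaré's inequality and (3.2),
$$\int_{J_l}|\tau_\omega'-\tau_{\omega'}'|^2\ge c\delta^2h^{2s-1}(\omega_l-\omega_l')^2.$$
The proof of Theorem 3.2 with this separation gives the lower bound.

For the upper bound, apply (2.4) to the periodic function $e(\hat\tau-\tau)-1$. This gives $\|\hat\tau'-\tau'\|\le C(M\|\hat\tau-\tau\|+M^{1-s})$, and Theorem 4.5 completes the proof. ■

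## 6. Application in dynamical systems

For $\lambda>1$, the class $\mathcal T$ consists of expanding, hence chaotic, circle maps. The table $N$ with normalized rows is the empirical Ulam matrix [10] of the noisy system. The test maps of Section 3 are expanding and preserve Lebesgue measure, so the lower bounds persist when the invariant density is known to be uniform. For smooth noise we obtain the following.

**Corollary 6.10** *Let the error density be positive and $C^\infty$, with $\rho_1\ne0$, and fix $A>0$. For $n\le K^A$, with constants depending on $A$,*
$$R(n,K)\asymp n^{-2s/(2s+1)}+K^{-2s}.$$

**Proof.** Condition (2.2) holds for every $\beta$, with a suitable $B$. Choose $\beta>1$ with $2s+2\beta-1\ge A$. Then $M=\min(n^{1/(2s+1)},K)$. Theorem 3.2 gives the lower bound. The upper bound is (4.13), which used only (4.2) and Lemma 4.6. ■

**Example 6.11** Take $\lambda>1$, $s=\beta=2$ and $n=K^{17}$. With wrapped Gaussian noise of fixed variance, the minimax root mean squared error for recovering the map from $N$ has order $K^{-2}$. Now add to the Gaussian density the series in (4.1), with any sufficiently small fixed $\kappa>0$. The minimax error becomes of order $K^{-4}$. By Theorem 3.2, no larger sample, and no other error density bounded above and away from zero, improves this order.
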